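\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Scalable Concurrent Regenerating Codes for Any Set of Repair Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Concurrent repair rebuilds $t$ nodes of an $(n,k)$ MDS coded system from $d$ helpers, and the same operation adds $t$ new nodes. At the cut-set bound each helper sends a fraction $t/(d-k+t)$ of its data. Outside the low-rate range, the known exact codes that meet this bound for $t\ge2$ have sub-packetization exponential in $n$. This paper takes any finite set of patterns $(t,d)$ with $t\le k<d$. Let $D$ be the largest $d+t$, let $e_0$ be the smallest $d-k$, and let $\ell$ be the least common denominator of the download fractions. We prove that for every $n\ge D$, over every sufficiently large finite field, one linear MDS code meets the bound for all the patterns with sub-packetization at most $\ell\,D^{O(1+k/e_0)}$. This does not depend on $n$, and the factor $\ell$ is unavoidable. For instance, at any fixed rate in $[1/2,1)$, one code of polynomial sub-packetization optimally repairs every set of at most $(n-k)/2$ nodes from the remaining ones. If $t\le d-k$ in every pattern, the logarithm of our sub-packetization is optimal among linear codes up to a factor $O(\log D)$. The codes are not explicit.

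The same codes can be upgraded from $(n,k)$ to $(n+s,k)$ repeatedly at minimal traffic, without re-encoding and without losing any repair property. The largest planned length affects only the field size.
\end{abstract}

\section{Introduction}\label{s1}
A distributed storage system based on an $(n,k)$ maximum distance separable (MDS) code keeps $\alpha$ symbols in each of $n$ nodes, and any $k$ nodes determine the file. The number $\alpha$ is the sub-packetization. Regenerating codes \cite{dimakis} rebuild a lost node from small messages sent by $d$ helpers. When $t$ nodes are lost, a single engine can collect the messages and rebuild all of them, as in the CORE system \cite{core}. This is called concurrent, or centralized, repair.

Zhang, Li, Hou, Shum and Li \cite{source} studied the storage-bandwidth tradeoff of this model. They also observed that a node which is about to be added may be treated as a failed one. This led them to ask for one minimal storage code that supports multiple repair, scalable upgrade and flexible reconstruction. Their unified scheme is functional, so its coding coefficients change whenever nodes are generated. Its sub-packetization is only $d-k+t$, however far the system grows.

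Exact codes, in which each node has a fixed content, are now known for all numbers of failures and helpers \cite{yebarg,zhang}. They fall short of the unified model in three ways.
\begin{enumerate}
\item Their sub-packetization is exponential in $n$. Room for future nodes must be paid for in every existing node.
\item For $t\ge2$ and $d+t<2k-1$, the sub-packetization is exponential even for one pair $(t,d)$ and $n=d+t$.
\item The codes whose sub-packetization is independent of $n$ either treat one failure \cite{pm,cascade,dw,wang} or have low rate \cite{zorgui,zz}.
\end{enumerate}

In this paper we remove these three restrictions together, at the price of a large field and a non-explicit choice of coefficients. The designer prescribes any finite set of pairs $(t,d)$ with $t\le k<d$. One exact code then meets the cut-set bound for all of them, and its sub-packetization does not depend on $n$. Apart from a factor forced by divisibility, it is polynomial in the largest $d+t$ whenever $k/(d-k)$ is bounded. Section \ref{s3} states the precise bound.

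The file is a polynomial with values in a tensor product of a few spaces. As in \cite{pm,dw}, a node restricts one variable to its own label. As in \cite{yebarg}, commuting matrices act on separate tensor factors and the repair is done in stages. The new ingredient is a numerical schedule of stages in which no downloaded symbol is wasted. The schedule involves denominators that vary with $(t,d)$. We keep them out of the code by using a theorem of Derksen and Makam \cite{dm} from invariant theory.

Section \ref{s2} gives the model, the earlier results and the tools. Section \ref{s3} proves the main theorem and a lower bound. Section \ref{s4} applies the codes to upgrade and to unequal downloads, and Section \ref{s5} concludes. Table \ref{tnot} lists the main symbols.

\begin{table}[ht]\centering
\caption{Main symbols}\label{tnot}
\begin{tabular}{ll}
\hline
\textbf{Notation} & \textbf{Meaning}\\
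\hline
$\alpha$, $\beta$ & Symbols per node, symbols sent per helper.\\
$T$, $H$ & The $t$ generated nodes, the $d$ helpers.\\
$e$, $r$ & $e=d-k$ and $r=d-k+t$.\\
$\cP$ & The set of supported patterns $(t,d)$.\\
$e_0$, $r_0$ & The smallest $e$ and the smallest $r$ in $\cP$.\\
$D$ & The largest $d+t$ in $\cP$.\\
$\ell$ & The lcm of $r/\gcd(r,t)$ over $\cP$.\\
\hline
\end{tabular}
\end{table}

\section{Preliminary Background And Related Work}\label{s2}

\subsection{Exact Concurrent Repair}
A linear code over $\F$ stores a file of $k\alpha$ symbols by giving $\alpha$ linear combinations to each node. It is MDS if any $k$ nodes determine the file. The following bound is well known.

\begin{lemma}\label{cut}
\textbf{(Cut-set Bound \cite{cadambe,source})}: Let $t\le k\le d$. Suppose that $d$ helpers generate $t$ other nodes of an MDS code. Then any $d-k+t$ of the helpers send at least $t\alpha$ symbols in total.
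\end{lemma}

Indeed, these messages and the full contents of the other $k-t$ helpers determine $k$ nodes.

A \textit{pattern} is a pair $(t,d)$ with $1\le t\le k<d$. A code is \textit{optimal for $(t,d)$} if, for all disjoint sets $T$ and $H$ of $t$ and $d$ nodes, the contents of $T$ are a linear function of
\[
\beta=t\alpha/r
\]
linear combinations from each node of $H$. The excluded cases add nothing. For $d=k$ ordinary decoding is optimal. For $t>k$ the whole file is needed, and the pattern $(k,d)$ delivers it.

Storing $L$ independent files with the same code gives a code of sub-packetization $L\alpha$. We call these files \textit{stripes}.

\subsection{Known Exact Codes}
\begin{table*}[t]\centering
\renewcommand\arraystretch{1.3}
\caption{Sub-packetization of exact codes at the cut-set bound}\label{tcmp}
\begin{tabular}{|c|c|c|c|}
\hline
patterns & sub-packetization & independent of $n$ & reference\\
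\hline
one, with $t=1$ and $d\ge2k-2$ & $d-k+1$ & yes & \cite{pm}\\
one, with $t=1$ and $3d\ge4(k-1)$ & $O((d-k+1)^3)$ & yes & \cite{dw,wang}\\
one, with $t=1$ & $(d-k+1)^k$ & yes & \cite{cascade}\\
one, with $d+t\ge2k-1$ & $d-k+t$ & yes & \cite{zorgui,zz}\\
any one & $(d-k+t)(d-k+1)^{\lceil n/2\rceil}$ & no & \cite{zlh}\\
all & $\lcm(1,\dots,n-k)^n$ & no & \cite{yebarg}\\
all & $\lcm(1,\dots,n-k)\,(n-k)^n$ & no & \cite{zhang}\\
any finite set (large field) & $\ell\,D^{O(1+k/e_0)}$ & yes & this paper\\
\hline
\end{tabular}
\end{table*}

Table \ref{tcmp} collects the closest results. For one failure, Duursma and Wang \cite{dw} extended the product-matrix codes to higher rates, subject to the nonvanishing of a determinant. Wang \textit{et al.} \cite{wang} proved the nonvanishing for $3d\ge4(k-1)$. Mahdaviani \textit{et al.} \cite{mmk} supported several values of $d$ at low rate. For several failures at high rate, Ye and Barg \cite{yebarg} supported all patterns at once. Later work \cite{zhang,zlh} lowered the sub-packetization, which remained exponential in $n$. Most of these codes are explicit and use small fields, which ours do not. In the other direction, Alrabiah and Guruswami \cite{ag} showed that $\ln\alpha$ is at least a constant multiple of $(k-1)/(d-k+1)$ for linear codes with $t=1$.

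\subsection{Two Algebraic Tools}
We use basic facts on vector bundles over the projective line with coordinate $Z$ \cite{hartshorne}. The sections of $\cO(j)$ are the polynomials of degree at most $j$, and $H^1(\cO(j))=0$ for $j\ge-1$. A bundle has \textit{type $j$} if it is a direct sum of copies of $\cO(j)$. Types add under tensor products. A coherent sheaf $\mathcal E$ is a bundle of type $j$ if and only if $H^0$ and $H^1$ of $\mathcal E(-j-1)$ both vanish.

The second tool is a theorem of Derksen and Makam \cite{dm}. Let $A_0,\dots,A_v$ be $N\times N$ matrices over an infinite field. If $\sum_iA_i\otimes X_i$ is invertible for some square matrices $X_i$ of some common size, then such $X_i$ exist in every size $\nu\ge N$. We combine it with Higman's linearization \cite{higman}. The word \textit{generic} means ``in a nonempty Zariski open set''.

\begin{lemma}\label{blow}
\textbf{(Reduction of Matrix Size)}: Let $A$ be a matrix with $N$ columns whose entries are polynomials of degree at most $3$ in $v$ noncommuting variables over an infinite field. Suppose that $A$ has full row rank when the variables are replaced by some square matrices of a common size. Then it has full row rank for generic $\nu\times\nu$ matrices, for every $\nu\ge N(1+v+v^2)$.
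\end{lemma}

\begin{proof}
Add unknown vectors $z_i,z_{ij}$ to the argument $z$ of $A$, and add the outputs $z_i-X_iz$ and $z_{ij}-X_iz_j$. In $Az$, replace $X_aX_iz$ by $X_az_i$ and $X_aX_iX_jz$ by $X_az_{ij}$. The new map is onto exactly when $A$ is. It has $N(1+v+v^2)$ columns and entries of degree at most one.

Make it square by adding rows of new variables, and multiply its constant term by a new variable $X_0$. It is invertible for some substitution, and hence for one of size $\nu$. By openness we may take $X_0$ invertible. Multiplying all variables by $X_0^{-1}$ then gives $X_0=I$. Finally, full row rank is an open condition.
\end{proof}

\section{Scalable Concurrent Regenerating Codes}\label{s3}
Fix $k$ and a finite nonempty set $\cP$ of patterns. With the notation of Table \ref{tnot}, put
\[
\mu=1+\frac{k}{r_0}\log_2\frac{2r_0}{e_0}\ \le\ 1+\frac{2k}{e_0}.
\]
The constants implied in this section are absolute unless stated otherwise.

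\begin{theorem}\label{main}
There is an absolute constant $c$, and an integer
\[
\alpha\le\ell\,D^{c\mu}
\]
depending only on $k$ and $\cP$, with the following property. For every $n\ge D$ and every prime power $q\ge n^DD^{c\mu}$, some linear $(n,k)$ MDS code over $\F_q$ with sub-packetization $\alpha$ is optimal for every pattern in $\cP$.
\end{theorem}

The proof occupies Sections \ref{s3a}--\ref{s3d}. Fix distinct labels $a_1,\dots,a_n\in\F_q$. Until the field is chosen in Section \ref{s3d}, we work over the algebraic closure $\F$ of $\F_q$.

\subsection{Code Construction}\label{s3a}
Let $u=\lceil4k/r_0\rceil$, $G=\lceil\log_2(r_0/e_0)\rceil\ge1$ and $m=u(G+1)$. Then $m=O(\mu)$. This is clear if $r_0\le2k$. Otherwise $e_0\ge r_0-k>r_0/2$, so $m\le4$.

The code has \textit{factors} $l=0,\dots,m$ with weights $\pi_l$. Here $\pi_0=1$, and the list $\pi_1\le\dots\le\pi_m$ contains each of $1,2,4,\dots,2^G$ exactly $u$ times. Put $W=\sum_l\pi_l$. Let $\eta$ be the largest power of $1/2$ below $1/(12DW^2)$, and put
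\[
w=\eta^{-7},\qquad\omega_l=kw\pi_l,\qquad\Omega=\textstyle\sum_l\omega_l .
\]
These integers are all $D^{O(1)}$.

Let $M_l=\F^{Q_l}$, where $Q_l$ is chosen later. Let $V_l$ be the space of polynomials of degree less than $k$ in a variable $y_l$ with coefficients in $M_l$. For each $l$, node $h$ has a $Q_l\times Q_l$ matrix polynomial $P_{h,l}(Z)$ that is monic of degree $\omega_l$. We require
\begin{equation}\label{cop}
\gcd(\det P_{h,l},\det P_{h',l'})=1\quad\text{whenever }l\ne l'.
\end{equation}
The module $\cT_{h,l}=M_l[Z]/P_{h,l}M_l[Z]$ has dimension $\omega_lQ_l$. Substituting $y_l=a_h$ gives a map $V_l[Z]\to\cT_{h,l}$.

\textit{Storage.} The file is a polynomial $\Phi\in(V_0\otimes\dots\otimes V_m)[Z]$ of degree less than $\Omega$ in $Z$. For each $l$, node $h$ stores the image of $\Phi$ in
\[
\cT_{h,l}\otimes\textstyle\bigotimes_{j\ne l}V_j .
\]
We call this \textit{part $l$} of the node. The file has $k\alpha$ symbols, where $\alpha=(\Omega/k)\prod_l(kQ_l)$, and part $l$ has $\alpha\pi_l/W$ symbols. Replacing each $M_l$ by $M_l\otimes\F^{L_l}$ and each $P_{h,l}$ by $P_{h,l}\otimes I$ gives $\prod_lL_l$ stripes of the same code.

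\textit{Reconstruction.} Let $K$ be a set of $k$ nodes. Evaluation at their labels identifies $V_l$ with $M_l^K$. A file that vanishes on $K$ lies in the image of each operator $\diag(P_{h,l})_{h\in K}$. These operators commute, and by (\ref{cop}) at most one is singular at any value of $Z$. So the file lies in the image of their product. The product is monic of degree $\Omega$, so the file is zero. Hence the code is MDS.

\textit{Repair.} Given $T$, let $P_{T,l}=\diag(P_{f,l})_{f\in T}$ act on $M_l^T$, the sum of $t$ copies of $M_l$. Choose a constant matrix $U_l$ with $tQ_l$ rows and independent columns, and put
\begin{equation}\label{kdef}
\cK_l=\{v\in V_l[Z]:(v(a_f))_{f\in T}\in\operatorname{im}(P_{T,l}U_l)\},
\end{equation}
where the image is taken over $\F[Z]$. Interpolation gives $V_l\cong M_l^T\oplus M_l^{k-t}$. Thus $\cK_l$ has a basis made of the columns of $P_{T,l}U_l$, of degree $\omega_l$, and of $(k-t)Q_l$ constant vectors. The leading coefficients of this basis are independent. We also view $\cK_l$ as a subsheaf of $V_l\otimes\cO$, isomorphic to a sum of copies of $\cO(-\omega_l)$ and $\cO$. Write its rank as $\rho_lkQ_l$.

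For every $l$, helper $h$ sends its part $l$ modulo the image of $\cT_{h,l}\otimes\bigotimes_{j\ne l}\cK_j$. These tensor products are over $\F[Z]$. The \textit{message map} takes a file to the $d$ messages.

\begin{lemma}\label{count}
Assume (\ref{cop}) and
\begin{equation}\label{bal}
\sum_l\pi_l\prod_{j\ne l}\rho_j=\frac{We}{r}.
\end{equation}
Then each helper sends $\beta=t\alpha/r$ symbols. If the message map is onto, the messages determine the contents of $T$.
\end{lemma}

\begin{proof}
For $j\ne l$, the basis of $\cK_j$ stays independent at the zeros of $\det P_{h,l}$, by (\ref{cop}). So a helper withholds
\[
\sum_l\omega_lQ_l\prod_{j\ne l}(\rho_jkQ_j)=\frac{e\alpha}{r}=\alpha-\beta
\]
symbols.

A file in $\bigotimes_l\cK_l$ has zero messages and vanishes on $T$. A tensor product of basis vectors has degree $\Omega-\sum\omega_l$, where the sum is over its constant factors. Hence these files form a space of dimension
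\[
\sum_l\omega_l(k-t)Q_l\prod_{j\ne l}(\rho_jkQ_j)=(k-t)(\alpha-\beta).
\]
This equals $k\alpha-d\beta$. If the message map is onto, this space is therefore its whole kernel.
\end{proof}

\subsection{The Repair Schedule}\label{s3b}
We will shrink the modules $V_l[Z]$ to $\cK_l$ in steps. This subsection fixes the numbers attached to the steps.

Fix a pattern. Each factor has a state $(\gamma_l,\rho_l)$, initially $(0,1)$. The number $\gamma_l$ counts how many nodes' worth of failed data the factor has treated. Put
\[
x_l=\frac{e+\gamma_l}{\rho_l},\qquad\lambda_l=\frac1{\pi_l}\sum_{j\ne l}\pi_jx_j .
\]
A \textit{step} of size $\Delta>0$ in factor $l$ is allowed when $\lambda_l\ge2k$. It adds $\Delta$ to $\gamma_l$ and subtracts $\Delta/\lambda_l$ from $\rho_l$. A \textit{schedule} is a finite sequence of steps of rational size that ends with all $\gamma_l=t$.

A step in factor $l$ does not change
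\[
\rho_l\textstyle\sum_j\pi_jx_j=\pi_l(e+\gamma_l+\rho_l\lambda_l).
\]
So $(\prod_j\rho_j)\sum_j\pi_jx_j=We$ throughout. At the end $x_l=r/\rho_l$, and therefore the final $\rho_l$ satisfy (\ref{bal}).

\begin{lemma}\label{sched}
Let $r'=r/\gcd(r,t)$. There is a family of at most $3^m$ schedules, each with positive integers $z_0,\dots,z_m\le D^{O(1)}$, such that the following hold.
\begin{enumerate}
\item[(a)] The last step is in factor $0$. Every step in a factor $l$ is made with $\lambda_l\in\eta^7\Z$. Every value of every $x_l$, except possibly the final $x_0$, lies in $\eta^7\Z$.
\item[(b)] Each factor $l\ge1$ makes two steps, with sizes in $\eta^5\Z$. With $L_l=(1+\eta^{-1})z_l$, the number $L_l\rho_l$ is always an integer.
\item[(c)] With $L_0=r'\eta^{-3m}(1+\eta^{-1})z_0$, the final value of $L_0\rho_0$ is an integer.
\item[(d)] For every odd prime $p$, some schedule in the family has $p\nmid z_0z_1\cdots z_m$.
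\end{enumerate}
\end{lemma}

\begin{proof}
We finish the factors $1,\dots,m$ in order. Factor $0$ makes small corrections on the way and is finished last.

While all $\gamma_l\le t\le k$, allowed steps keep $1/2\le\rho_l\le1$. Hence $e\le x_l\le2r$ and $\lambda_l\le X:=2DW$, and a finished factor has $x_l\ge r$. A factor of weight $1$ always has $\lambda_l\ge eu2^G\ge ur_0\ge4k$. When a heavier factor has its turn, $u$ factors of half its weight are finished, so $\lambda_l\ge ur/2\ge2k$. Thus all the steps below are allowed.

To raise $x_0$ by $\theta>0$, factor $0$ makes a step of size
\[
\frac{\theta\rho_0}{1+(x_0+\theta)/\lambda_0}\le\theta .
\]
This raises $\lambda_l$ by $\theta/\pi_l$ for $l\ge1$.

Let it be the turn of factor $l\ge1$, and let $\lambda$ be the current $\lambda_l$. The number $\sigma^*=\lambda/(\lambda-t)$ lies in $(1+1/X,2]$. Choose an integer $z_l$ such that $\sigma'=\eta^2z_l$ and $\sigma=(1+\eta)\sigma'$ satisfy
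\[
\eta^2\le\sigma^*-\sigma\le5\eta^2 .
\]
At least three consecutive integers qualify, and we allow three of them. Since $\eta<1/(6WX)$, we have $1<\sigma'<\sigma<2$. Let $\lambda'$ be the least multiple of $\eta^3\sigma'$ that is at least $\lambda$, so that $\lambda'-\lambda\le\eta^2$. Put
\[
\lambda''=\lambda'+\frac{\lambda'-\sigma(\lambda'-t)}{\eta}.
\]
The numerator equals $(\lambda-t)(\sigma^*-\sigma)-(\sigma-1)(\lambda'-\lambda)$, which lies in $[0,5X\eta^2]$. Therefore
\[
\lambda\le\lambda'\le\lambda''\le\lambda+6X\eta .
\]
Now do the following, omitting any raise by zero.
\begin{enumerate}
\item Use factor $0$ to raise $\lambda_l$ to $\lambda'$.
\item Make a step of size $\Delta'=\lambda'(1-1/\sigma')$ in factor $l$. Then $\rho_l=1/\sigma'$.
\item Use factor $0$ to raise $\lambda_l$ to $\lambda''$.
\item Make a step of size $\Delta''=\lambda''\eta/\sigma$ in factor $l$. Then $\rho_l=1/\sigma$.
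\end{enumerate}
The definition of $\lambda''$ gives $\Delta'+\Delta''=t$, so factor $l$ is finished. Over all turns, $x_0$ is raised by at most $6WX\eta<1$. Hence $\gamma_0<1\le t$, and one last step finishes factor $0$.

We have $\sigma'\in\eta^2\Z$, $\sigma\in\eta^3\Z$ and $\lambda'/\sigma'\in\eta^3\Z$. So $\lambda'$, $\Delta'=(\lambda'/\sigma')(\sigma'-1)$ and $\Delta''=t-\Delta'$ lie in $\eta^5\Z$. Then $\lambda''=\Delta''\sigma/\eta$ lies in $\eta^7\Z$. So do the values $e$, $(e+\Delta')\sigma'$ and $r\sigma$ of $x_l$, and hence all values of $\lambda_0$. After a correction, $x_0=\pi_l\lambda_l-\sum_{j\ne0,l}\pi_jx_j$ lies in $\eta^7\Z$ too. This proves (a). Since $\sigma'=\eta^2z_l$ and $\sigma=\eta^3L_l$, (b) follows.

Let $\sigma_l$ be the value of $\sigma$ for factor $l$, and put $z_0=\sum_{l\ge1}\pi_lz_l$. Equation (\ref{bal}) becomes
\[
\eta^3(1+\eta^{-1})z_0\,\rho_0=\frac{We}{r}\prod_{l\ge1}\sigma_l-1 .
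\]
Since $r'e/r$ is an integer, (c) follows.

For (d), each $z_l$ with $1\le l<m$ must avoid one residue modulo $p$. The last one, $z_m$, must avoid at most two, because $\pi_m$ is a power of two. Three consecutive choices suffice.
\end{proof}

\subsection{Realization of a Schedule in One Factor}\label{s3c}
Fix $T$, $H$, a schedule from Lemma \ref{sched} and one factor. We drop the index of the factor. Let its steps have sizes $\Delta_1,\dots,\Delta_J$. Step $j$ is made at the value $\lambda^{(j)}$ and produces the value $x^{(j)}$, with $x^{(0)}=e$. Put $\cT=\bigoplus_{h\in H}\cT_h$, viewed as a torsion sheaf.

A \textit{realization} consists of monic $P_h$ of degree $\omega$, for $h\in T\cup H$, and a chain of subbundles
\[
V\otimes\cO=\cK^0\supset\cK^1\supset\dots\supset\cK^J .
\]
Each $\cK^j$ must be a sum of copies of $\cO$ and $\cO(-\omega)$, and three conditions must hold.
\begin{enumerate}
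\item[(R1)] $\cK^{j-1}/\cK^j$ has type $w\pi(\lambda^{(j)}-k)$.
\item[(R2)] The map $\cK^j\to\cT$ is onto, and its kernel has type $-w\pi(k+x^{(j)})$. In factor $0$ this is not required for $j=J$.
\item[(R3)] $\cK^J$ has the form (\ref{kdef}), with $\rho$ equal to its final value in the schedule.
\end{enumerate}
These types are integers by Lemma \ref{sched}(a).

\begin{lemma}\label{real}
If $n_j=Q\Delta_j$ and $b_j=kn_j/\lambda^{(j)}$ are integers for all $j$, then there is a realization with $M=\F^Q$.
\end{lemma}

\begin{proof}
We use a simple \textit{cyclic rule}. Suppose that some integers between $0$ and $N$ have sum $CN$, with $C$ an integer. Lay intervals of these lengths end to end around a cycle of $N$ elements. Then each element lies in exactly $C$ of the intervals.

\textit{Conditions (R1) and (R3).} Split the $tQ$ coordinates of $M^T$ in any way into blocks of sizes $n_1,\dots,n_J$. Consider block $j$ and put $\Lambda=w\pi\lambda^{(j)}$, so that $\Lambda b_j=\omega n_j$. The cyclic rule gives subsets $I_1,\dots,I_\Lambda$ of the block, each of size $b_j$, that cover every coordinate $\kappa$ exactly $\omega$ times. Take distinct points $\xi_1,\dots,\xi_\Lambda$ and put
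\[
p_\kappa=\prod_{i:\,\kappa\in I_i}(Z-\xi_i),\qquad\bar p_\kappa=\prod_{i:\,\kappa\notin I_i}(Z-\xi_i).
\]
Let $\Gamma$ be a $b_j\times n_j$ matrix whose maximal minors are all nonzero. Let the columns of $U^j$ be a basis of its kernel.

The map $\Gamma\diag(\bar p_\kappa):\cO^{n_j}\to\cO(\Lambda-\omega)^{b_j}$ is onto at every point. At $\xi_i$ the columns in $I_i$ survive. At all other points, including infinity, every column survives. So its kernel has rank $n_j-b_j$ and degree $-b_j(\Lambda-\omega)=-\omega(n_j-b_j)$. The kernel contains the image of $\diag(p_\kappa)U^j$, which has the same rank and degree. Hence the two are equal.

The $p_\kappa$ of all blocks form a diagonal matrix $P^\circ=\diag(P^\circ_f)_{f\in T}$. Take any $g=(g_f)\in GL(M)^T$, put $P_f=g_fP^\circ_fg_f^{-1}$, and define
\begin{equation}\label{chain}
\begin{split}
\cK^j=\{v:\ &\text{block $i$ of }g^{-1}(v(a_f))_{f\in T}\\
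&\text{lies in }\operatorname{im}(P^\circ U^i)\text{ for all }i\le j\}.
\end{split}
\end{equation}
The previous paragraph gives (R1). Step $j$ lowers the rank by $b_j=kQ\Delta_j/\lambda^{(j)}$, as the schedule prescribes. So (R3) holds with $U=g\diag(U^j)$.

\textit{Condition (R2).} Fix $j$. Let $(\gamma,\rho)$ be the state after step $j$, and put $\varepsilon=w\pi x^{(j)}$. The bundle $\cK^j$ has rank $\rho kQ$, and $(k-\gamma)Q$ of its summands are $\cO$. So $\cK^j(\omega+\varepsilon-1)$ has no $H^1$, and its sections form a space of dimension
\begin{equation}\label{dim}
\varepsilon\rho kQ+\omega(k-\gamma)Q=\omega Qd=\dim\cT .
\end{equation}
Thus (R2) holds if and only if these sections map injectively to $\cT$. This is an open condition on $g$ and $(P_h)_{h\in H}$, which range over an irreducible variety. It is therefore enough to satisfy it for each $j$ separately.

Take distinct points $\zeta_1,\dots,\zeta_{\varepsilon+\omega}$. For $i\le\varepsilon$, let $F_i\subset V$ be the fiber of $\cK^j$ at $\zeta_i$. For $i>\varepsilon$, let $F_i$ be the space of constant vectors in $\cK^j$. In both cases
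\[
F_i=\{v\in V:(v(a_f))_{f\in T}\in gE_i\}
\]
for a subspace $E_i\subset M^T$ that does not depend on $g$. By (\ref{dim}),
\[
\textstyle\sum_i\dim E_i=Q\big(\omega d-(k-t)(\varepsilon+\omega)\big).
\]

Each $E_i$ projects isomorphically onto some set of coordinates. Suppose that $n_{i,f}$ of them lie in the copy of $M$ indexed by $f$. The cyclic rule gives sets $A_{i,f}\subset\{1,\dots,Q\}$ of sizes $n_{i,f}$ that cover all coordinates $\kappa$ of $M$ equally often. For each $\kappa$, the numbers
\[
k-t+|\{f:\kappa\in A_{i,f}\}|,\qquad i=1,\dots,\varepsilon+\omega,
\]
are at most $k$ and have sum $\omega d$. The cyclic rule now gives sets $H_{i,\kappa}\subset H$ of these sizes that cover each helper $\omega$ times. For $h\in H$, let $P_h$ be diagonal with entries $\prod_{i:\,h\in H_{i,\kappa}}(Z-\zeta_i)$. Put
\[
C_i=\{v\in V:v_\kappa(a_h)=0\text{ for all $\kappa$ and }h\in H_{i,\kappa}\}.
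\]

We claim that $F_i\cap C_i=0$ for generic $g$. First replace $gE_i$ by the coordinate subspace given by the sets $A_{i,f}$. If $v\in F_i\cap C_i$, each $v_\kappa$ then has degree less than $k$ and vanishes at $k$ distinct labels, so $v=0$. This coordinate subspace lies in the closure of the orbit of $E_i$. To reach it, permute the coordinates within each copy of $M$ and scale the unused coordinates to zero. Trivial intersection is an open condition, so the claim follows.

Let $v$ be a section of $\cK^j(\omega+\varepsilon-1)$ that vanishes in $\cT$. Its value at $Z=\zeta_i$ lies in $C_i$ for every $i$. For $i\le\varepsilon$ this value also lies in $F_i$, so it is zero. Since $\cK^j$ is a subbundle, $v=v'\prod_{i\le\varepsilon}(Z-\zeta_i)$ for a section $v'$ of $\cK^j(\omega-1)$. Such a section has degree less than $\omega$, and its coefficients are constant vectors of $\cK^j$. So $v'(\zeta_i)\in F_i\cap C_i=0$ at the remaining $\omega$ points, and $v'=0$.
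\end{proof}

The divisibility required by Lemma \ref{real} depends on the schedule. The next lemma moves it from the dimension $Q$ to the number of stripes.

\begin{lemma}\label{small}
There is an integer $Q_*=D^{O(1)}$, depending only on $k$ and $\cP$, with the following property. Every factor $l\ge1$ has a realization with $M=\F^{Q_*}\otimes\F^{L_l}$ in which all $P_h$ act on $\F^{Q_*}$ alone.
\end{lemma}

\begin{proof}
Write $L=L_l$ and $Q=\eta^{-5}\nu$. Divide the coordinates of each copy of $\F^Q$ into groups of size $\nu$. By Lemma \ref{sched}(b), the two blocks can be chosen as unions of groups.

Consider the chains (\ref{chain}) on $M=\F^Q\otimes\F^L$ of the following kind. The matrices $g_f$, $P^\circ_f$ and $P_h$ act on $\F^Q$ alone. The $P^\circ_f$ and $P_h$ are monic of degree $\omega$, and $P^\circ_f$ preserves each group. The matrix $U^j$ is arbitrary, with $Ln_j$ rows and $L(n_j-b_j)$ columns. Both numbers are multiples of $\nu$ by Lemma \ref{sched}(b). Treat all free $\nu\times\nu$ blocks of coefficients as variables. Generically $g$ is invertible and $U^j$ is injective, and then (R3) holds.

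Put $\tau=w\pi(\lambda^{(j)}-k)>0$. By the long exact sequence, (R1) says that the square matrix
\[
H^1(\cO(-\omega-\tau-1))^{L(n_j-b_j)}\to H^1(\cO(-\tau-1))^{Ln_j}
\]
induced by $P^\circ U^j$ is invertible. By the count (\ref{dim}), (R2) says that the map
\[
(v,(p_h))\mapsto(v(a_h)+P_hp_h)_{h\in H}
\]
is onto. Here $v$ is a section of $\cK^j(\omega+\varepsilon-1)$, each $p_h\in M[Z]$ has degree less than $\varepsilon$, and the target consists of polynomials of degree less than $\omega+\varepsilon$.

These matrices have entries of degree at most $3$ in the variables. Their sizes, counted in blocks, and the number of variables are $D^{O(1)}$ and do not depend on $\nu$. If $L\mid\nu$, then Lemma \ref{real} applies to $\F^Q$, and $L$ copies of that realization give all the matrices full row rank. By Lemma \ref{blow}, generic variables do so for every $\nu$ above a bound $D^{O(1)}$. The bound is uniform over all patterns and schedules.
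\end{proof}

\subsection{Achieving the Cut-set Bound}\label{s3d}

\begin{lemma}\label{peel}
Suppose that all factors have realizations of one schedule, and that (\ref{cop}) holds on $T\cup H$. Then the message map defined by the last members of the chains is onto.
\end{lemma}

\begin{proof}
At a given moment of the schedule, let $\cK_l$ be the current member of the chain of factor $l$. Put $\cT_l=\bigoplus_{h\in H}\cT_{h,l}$ and
\[
\cH=\bigoplus_l\Big(\cT_l\otimes\bigotimes_{j\ne l}\cK_j\Big).
\]
As the $\cK_l$ are subbundles, these spaces form a decreasing chain. The first one consists of all arrays that $d$ nodes can hold. The message map is the encoding followed by reduction modulo the last one. It suffices to show, for each step from $\cH$ to $\cH'$, that the files in $\bigotimes_l\cK_l$ map onto $\cH/\cH'$.

Let the step replace $\cK_i$ by $\cK'_i$, and put $\mathcal S=\cK_i/\cK'_i$. The summand $l=i$ of $\cH$ does not change, so
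\[
\cH/\cH'=\mathcal S\otimes\bigoplus_{l\ne i}\Big(\cT_l\otimes\bigotimes_{j\ne i,l}\cK_j\Big).
\]
The sheaves $\cT_l$ have disjoint supports. By (R2), the sheaf map $\bigotimes_l\cK_l\to\cH/\cH'$ is therefore onto. Its kernel contains $\cK'_i\otimes\bigotimes_{l\ne i}\cK_l$, whose summands all have degree at least $-\Omega$. The quotient of the kernel by this subbundle is
\[
\mathcal S\otimes\bigotimes_{l\ne i}\ker(\cK_l\to\cT_l).
\]
By (R1), (R2) and the definition of $\lambda_i$, it has type
\[
w\pi_i(\lambda_i-k)-\sum_{l\ne i}w\pi_l(k+x_l)=-\Omega .
\]
Hence the kernel has no $H^1$ after twisting by $\cO(\Omega-1)$, and the twisted map is onto on global sections. The global sections of $(\bigotimes_l\cK_l)(\Omega-1)$ are the files in $\bigotimes_l\cK_l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $Q_l=Q_*$ for $l\ge1$.

\textit{The dimension of factor $0$.} Fix a pattern, sets $T$ and $H$, and a schedule from Lemma \ref{sched}. Replace each $M_l$ by $M_l\otimes\F^{L_l}$, which gives $\prod_lL_l$ stripes. Give each $U_l$ the size prescribed by the final $\rho_l$. Consider the map
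\[
\Psi:(\Phi,(p_{h,l}),(v_{h,l}))\mapsto\big(\Phi|_{y_l=a_h}+P_{h,l}p_{h,l}+v_{h,l}\big)_{h,l},
\]
where $h$ ranges over $H$. Each of the three terms has degree less than $\Omega$ in $Z$, and so do the polynomials in the target. The term $v_{h,l}$ lies in $M_l\otimes\bigotimes_{j\ne l}\cK_j$ and is given by its coordinates in the bases of the $\cK_j$. Products of these basis vectors have degree at most $\Omega-\omega_l$. So the $v_{h,l}$ represent every element of $\cT_{h,l}\otimes\bigotimes_{j\ne l}\cK_j$. Consequently $\Psi$ is onto if and only if the message map is.

In the factors $l\ge1$, fix the realizations of Lemma \ref{small}. A translation of $Z$ preserves a realization, so we may translate each factor separately to obtain (\ref{cop}). Now treat as variables the coefficients of $P_{h,0}$ for $h\in T\cup H$, and the $Q_0\times Q_0$ blocks of $U_0$. By Lemma \ref{sched}(c), $U_0$ consists of whole blocks. Then $\Psi$ is a matrix with entries of degree at most $2$. Its size in blocks and the number of variables are $D^{O(m)}$ and do not depend on $Q_0$.

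If $Q_0$ is sufficiently divisible, Lemma \ref{real} realizes factor $0$. Take $L_0$ copies of this realization and translate $Z$ to obtain (\ref{cop}). By Lemma \ref{peel}, $\Psi$ is onto. By Lemma \ref{blow}, $\Psi$ can be made onto for every $Q_0$ above a bound $D^{O(m)}$. Fix one such $Q_0=D^{O(m)}$ for all patterns and schedules.

\textit{The field.} Regard the entries of all $P_{h,l}$ as indeterminates. For each $T$, pattern and schedule, regard the entries of the $U_l$ as further indeterminates. We have shown that for each $H$ some maximal minor of $\Psi$ is a nonzero polynomial. Its coefficients lie in $\F_q$. Condition (\ref{cop}) and the injectivity of the $U_l$ are also guaranteed by the nonvanishing of nonzero polynomials.

There are at most $D^23^mn^D$ choices of pattern, schedule, $T$ and $H$. So the product of all these polynomials has degree at most $n^DD^{O(m)}$. If $q$ exceeds this degree, the product is nonzero at some point over $\F_q$. This point gives one MDS code of sub-packetization $D^{O(m)}$. By Lemma \ref{count}, for each pattern and each of its schedules, a batch of
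\[
\textstyle\prod_lL_l=r'C\,z_0\cdots z_m,\qquad C=\eta^{-3m}(1+\eta^{-1})^{m+1},
\]
stripes of this code is repaired at the cut-set bound.

\textit{The number of stripes.} Let $Y=D^{O(m)}$ be a power of two that bounds $z_0\cdots z_m$ for all patterns and schedules. Fix a pattern. By Lemma \ref{sched}(d), the greatest common divisor of its products $z_0\cdots z_m$ is a power of two, so it divides $Y^2$. Let $z$ be one of these products. The residue of $Y^2$ modulo $z$ is attained by a sum of fewer than $z$ of the products, and this sum is less than $Y^2$. Adding copies of $z$ expresses $Y^2$ as a sum of products.

Since $r'\mid\ell$, a collection of $\ell CY^2$ stripes splits into batches of the above sizes. This holds for every pattern. So these stripes form the required code, and its sub-packetization is $\ell D^{O(m)}=\ell D^{O(\mu)}$.
\end{proof}

The matrices $U_l$ do not depend on $H$. A helper therefore needs to know $T$ and $d$, but not who the other helpers are.

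\subsection{A Lower Bound and Discussion}\label{s3e}
The next proof applies the argument of Alrabiah and Guruswami \cite{ag} to groups of $t$ nodes.

\begin{theorem}\label{lower}
Let a linear $(n,k)$ MDS code with $n\ge D$ be optimal for every pattern in $\cP$. Then $\ell\mid\alpha$, and for every pattern in $\cP$,
\[
\ln\alpha\ge\frac{(k-t)e}{8r^2}.
\]
\end{theorem}

\begin{proof}
The first claim holds because $t\alpha/r$ is an integer. For the second, assume $t<k$ and keep only $d+t$ nodes. Let nodes $1,\dots,k$ store $c_1,\dots,c_k$. Each of the $r$ other nodes $x$ stores $\sum_iA_{x,i}c_i$. After changes of basis, $A_{x,k}=I$ for all $x$, and $A_{x_0,i}=I$ for one $x_0$ and all $i$.

Let $T\subset\{1,\dots,k-1\}$ fail. Let $S_x$ and $S_i$ be the row spaces of the downloads. The $r\beta=t\alpha$ symbols sent by the nodes $x$ determine $T$ when the other $c_i$ are zero. Hence the spaces
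\[
\hat S_x=\{(sA_{x,f})_{f\in T}:s\in S_x\}
\]
form a direct decomposition of $\F^{t\alpha}$, and the decoder acts invertibly on these symbols. The contribution of $c_i$ must cancel for $i\notin T$, which forces $S_xA_{x,i}=S_i$. By our normalization, all downloads have the same row space $S_T$, and $S_TA_{x,i}=S_T$ for $i\notin T$.

Take $\lfloor(k-1)/t\rfloor$ disjoint such sets $T_1,T_2,\dots$. Let $\mathcal A_j$ be the algebra of matrices that preserve $S_{T_1},\dots,S_{T_j}$. Fix $j$ and put $T=T_j$. For a set $X$ of $t$ nodes $x$, the matrix $A_X=(A_{x,f})_{x\in X,f\in T}$ is invertible by the MDS property. It lies in $\mathrm{Mat}_t(\mathcal A_{j-1})$, and it carries $S_T^{\,t}$ to $\hat S_X=\bigoplus_{x\in X}\hat S_x$.

The elements of $\mathrm{Mat}_t(\mathcal A_{j-1})$ that carry $\hat S_X$ into $\hat S_{X'}$ thus form the space $A_X^{-1}\mathrm{Mat}_t(\mathcal A_j)A_{X'}$. Its codimension is $t^2(\dim\mathcal A_{j-1}-\dim\mathcal A_j)$. Choose $\lceil r/t\rceil$ sets $X$ that cover all $r$ nodes, and $\lceil r/e\rceil$ sets $X'$ with empty intersection. This gives at most $4r^2/(te)$ pairs $(X,X')$, and only the zero matrix satisfies all their conditions. Therefore
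\[
\dim\mathcal A_j\le\Big(1-\frac{te}{4r^2}\Big)\dim\mathcal A_{j-1}.
\]
Now use $\dim\mathcal A_0=\alpha^2$, $\dim\mathcal A_j\ge1$ and $t\lfloor(k-1)/t\rfloor\ge k-t$.
\end{proof}

Suppose that $t\le d-k$ in every pattern, so that $r_0\le2e_0$. Let $\alpha^*$ be the least sub-packetization of a linear code of length $n\ge D$, over any finite field, that is optimal for $\cP$. Since $\ell\ge2$, the two theorems give an absolute constant $c'>0$ with
\[
c'\Big(\ln\ell+\frac{k}{r_0}\Big)\le\ln\alpha^*\le\ln\ell+O\Big(\Big(1+\frac{k}{r_0}\Big)\ln D\Big).
\]
This determines $\ln\alpha^*$ up to a factor $O(\log D)$, for every length.

\begin{example}
Fix $\delta>0$ and take one pattern with $d\ge(1+\delta)k$. Then $\ell\le D$, so $\alpha=D^{O(1+1/\delta)}$ for every $n$. The exponent does not depend on $t$.
\end{example}

\begin{example}
Keep $d+t=D$ constant, as in \cite{core,source}, and let $D/2\le k\le(1-\delta)D$ with $0<\delta\le1/2$. All patterns have $r=D-k$, so $\ell\le D$. One code is optimal for all $t\le(1-\delta)(D-k)$ with
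\[
\alpha=D^{O(\delta^{-1}\log(1/\delta))}.
\]
One code is optimal for all $t<D-k$ with $\alpha=D^{O(\delta^{-1}\log D)}$. Both statements hold for every $n\ge D$. For comparison, at $n=D$ the code of \cite{zhang} for these patterns has $\alpha\ge(n-k)^n$.
\end{example}

\section{Application to Scalable Storage}\label{s4}

\subsection{Upgrade $(n,k)$ to $(n+s,k)$}
Let $\cP$ contain the repair patterns $(t,d)$ and the upgrade patterns $(s,d_s)$ that the system is to support. Let $N\ge D$ be an upper bound on the number of nodes it will ever use.

(1) \textit{File distribution.} Take the code of length $N$ from Theorem \ref{main}, and store only $n$ of its nodes.

(2) \textit{Data repair.} Any $d$ helpers send $t\alpha/(d-k+t)$ symbols each, and the engine restores the $t$ lost nodes exactly.

(3) \textit{Storage upgrade.} Let $T$ consist of $s$ nodes that have not been stored yet. Any $d_s$ helpers send $s\alpha/(d_s-k+s)$ symbols each, and the engine generates these nodes.

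By Lemma \ref{cut}, no upgrade from $d_s$ helpers that keeps the MDS property uses less traffic, even a functional one. The old nodes are not changed. After any sequence of upgrades and removals, the stored nodes still belong to the same code, so every pattern remains optimal. The bound $N$ does not affect $\alpha$. It enters only through the length of a symbol, which is $O(D\log N+\mu\log D)$ bits.

\subsection{Unequal Downloads}
The scheme of \cite{source} also lets the helpers contribute unequal amounts. Our codes allow this for exact repair, throughout the cut-set region. The proof shares the stripes among several numbers of helpers, an idea used for one failure in \cite{patra}.

\begin{theorem}\label{profile}
Let $n\ge d+t$, and take a code from Theorem \ref{main} such that $(t,d')\in\cP$ for all $k<d'\le d$. Let $h_1,\dots,h_d\in[0,1]$ be rational. Then $t$ nodes can be generated exactly, on a suitable number of stripes, with helper $i$ sending at most a fraction $h_i$ of its data, if and only if the $d-k+t$ smallest $h_i$ have sum at least $t$.
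\end{theorem}

\begin{proof}
Necessity is Lemma \ref{cut}. For sufficiency, let $A$ index the $k-t$ largest values and let $R$ index the others. Scale down the values in $R$ so that their sum is $t$, and let $h^*\le1$ be their maximum. The vector $(h_i/h^*)_{i\in R}$ lies in the polytope
\[
\{x\in[0,1]^R:\textstyle\sum_ix_i\ge t\},
\]
whose vertices are integral. So it is a convex combination, with rational weights $p_S$, of indicator vectors of sets $S\subset R$ with $|S|\ge t$.

Use the helpers $A\cup S$ on a fraction $p_Sh^*|S|/t$ of the stripes. These fractions have sum one. On those stripes each of these helpers sends a fraction $t/|S|$ of its data, by Theorem \ref{main} if $|S|>t$ and by decoding if $|S|=t$. In total, helper $i\in R$ sends $h_i$, and helper $i\in A$ sends $h^*\le h_i$.
\end{proof}

For $t=k$, the file can be reconstructed from any rational download fractions with sum $k$. This is the counterpart, for suitably chosen linear combinations, of the strong-MDS property of \cite{hu}. Thus multiple repair, scalable upgrade and flexible reconstruction all hold for one exact code.

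\section{Conclusion}\label{s5}
Over large fields, one linear MDS code can meet the cut-set bound for any prescribed finite set of concurrent repair and upgrade patterns. Its sub-packetization does not depend on the number of nodes. Apart from the necessary factor $\ell$, it is polynomial in the largest $d+t$ when $k/(d-k)$ is bounded. The constant in our exponent is large, and the coefficients are only shown to exist. It remains open to find explicit codes of this size over small fields, to close the logarithmic gap in Section \ref{s3e}, and to obtain the same theorem for cooperative repair.

\end{document}
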